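# Sharp Rates for Learning Low-Rank Preferences from Rankings and Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation and assortment systems must infer a low-rank matrix of preferences from rankings and purchases. Under the multinomial logit model, the known upper and lower bounds for this task differ by logarithmic factors in the dimensions and by a large power of $e^\alpha$, where $\alpha$ is the dynamic range of the preferences. We remove the logarithms and find the optimal dependence on $\alpha$. When each of $d_1$ users ranks $k\ge2$ of $d_2$ items, an estimator based on two convex programs learns a rank-$r$ matrix with mean squared error $O\big(\frac{e^\alpha}{1+\alpha}\cdot\frac{r(d_1+d_2)}{kd_1}\big)$. Neither factor can be improved. In particular, the exponential dependence on $\alpha$, previously thought to come from the analysis, is unavoidable. For $n$ bundled purchases we show that the minimax rate is $e^\alpha r(d_1+d_2)/n$ once the sample size and dimensions are large enough.

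## 1 Introduction

An online platform rarely observes how much a user likes an item. It sees which items were placed above others and which were bought, and from this it must predict preferences among the rest. Oh, Thekumparampil and Xu [1] model the hidden preferences by a $d_1\times d_2$ matrix $\Theta^*$ of low rank $r$, observed through the MultiNomial Logit (MNL) model. We study both of their scenarios.

- *Collaborative ranking.* Rows are users and columns are items. Every user orders $k$ random items, so $n=kd_1$ items are ranked in total.
- *Bundled choice modeling.* Rows and columns are two categories of products. Each of $n$ customers sees $k_1$ products of the first kind and $k_2$ of the second, and buys one pair.

Let $d=d_1+d_2$ and let $\alpha$ bound the dynamic range of $\Theta^*$. The table lists bounds on the mean squared error per entry, up to universal constants. Lower bounds are shown in their large-sample form.

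| | Ranking | Bundled choice |
|---|---|---|
| Upper bound in [1] | $e^{12\alpha}\,r(d_1\log d+d_2\log^2d)/n$ | $e^{6\alpha}\,rd\log d/n$ |
| **Upper bound here** | $\frac{e^\alpha}{1+\alpha}\,rd/n$ | $e^\alpha rd/n$ |
| **Lower bound here** | $rd/n+\frac{e^\alpha}{1+\alpha}\,d_1/n$ | $e^\alpha rd/n$ |
| Lower bound in [1] | $\alpha^2e^{-2\alpha}\,rd_2/n$ | $e^{-5\alpha}\,rd/n$ |

**Contribution.** Our main result, Theorem 1, strengthens [1, Theorem 1] in three ways. It has no logarithmic factor. It holds for every $k\ge2$, whereas [1] needs $k\ge24$ and an upper limit on $k$. It also replaces $e^{12\alpha}$ by $e^\alpha/(1+\alpha)$, which Theorem 2 shows to be the best possible coefficient of $rd/n$. Simulations in [1, 2] suggested that the error grows at most linearly in $\alpha$. Theorem 2 shows that in the worst case this fails for every estimator, already at rank one. Theorems 3 and 4 give matching bounds for bundled choices.

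Two ideas drive the upper bounds. We replace the likelihood by convex losses whose gradients have bounded variance but whose curvature decays more slowly in $\alpha$. We then analyze the nuclear norm penalty without bounding the spectral norm of the gradient, which is where the logarithms entered.

**Related work.** The closest work is [1] and its extension by Negahban, Oh, Thekumparampil and Xu [2]. The $k$-wise bound in [2] requires of order $rd_1\log d+rd_2\log^6d$ samples and leaves the dependence on $\alpha$ open. Pairwise comparisons were treated in [3, 4]. Entrywise guarantees and inference for pairwise data were developed in [5, 6]; the Frobenius bound in [6] also carries logarithmic factors. For matrix completion from numerical entries, bounds without logarithms are known [7, 8, 9]. Those of Liu and Weng [9] concern nuclear norm penalties and need at least of order $\min\{d_1,d_2\}\log^4d$ samples.

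Several tools come from earlier work. For pairs, our exponential loss is the RankBoost loss [10], whose link to logistic models is explained in [11]. Breaking a ranking into independent pairs appears in [12]. The separation of light and heavy terms is due to Kahn and Szemerédi [13]. Grothendieck's inequality was applied to matrix learning in [14] and to sparse random matrices in [15]. We localize by convexity as in [16], and decompose the nuclear norm as in [17, 1].

Section 2 describes the model and the loss. Section 3 treats rankings and Section 4 treats bundled choices. All proofs are in the appendix.

**Notations.** We write $\|A\|_{\rm F}$ and $\|A\|_{\rm nuc}$ for the Frobenius and nuclear norms, $\langle A,B\rangle$ for the trace inner product, and $|A|$ for the entrywise absolute value. The $i$-th row of $A$ is $A_i$, and $e_{ij}$ is a standard basis matrix. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive universal constants. Put ${\rm tail}_r(A)=\sum_{j>r}\sigma_j(A)$ and
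$$
{\rm MSE}(\widehat\Theta)=\frac{\|\widehat\Theta-\Theta^*\|_{\rm F}^2}{d_1d_2},\qquad 
\mathcal E(x)=\min_{r\ge1}\Big\{rx+\sqrt{\frac{x}{d_1d_2}}\;{\rm tail}_r(\Theta^*)\Big\},\qquad \kappa=\frac{e^\alpha}{1+\alpha}.
$$
Note that $x\le\mathcal E(x)$, and that $\mathcal E(sx)\le s\,\mathcal E(x)$ for $s\ge1$.

## 2 Model and Algorithm

### 2.1 The MNL model for choices and rankings

A *menu* is a list of $L$ *slots*, each pointing to an entry of the matrix. Repeated entries are allowed. For a matrix $Z$, let $Z_s$ be the entry at slot $s$. In the MNL model, slot $s$ wins with probability
$$
P_s=\frac{e^{\Theta^*_s}}{\sum_{s'=1}^Le^{\Theta^*_{s'}}}.
$$
A ranking is produced by repeatedly drawing a winner and removing it.

Equivalently, each slot has an independent exponential clock of rate $e^{\Theta^*_s}$, and the slots are ranked in the order in which their clocks ring. Multiplying all rates by one constant does not change the law of the ranking. Disjoint sets of slots, fixed in advance, carry independent MNL rankings.

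### 2.2 Nuclear norm minimization with an exponential loss

To a menu with winner $w$ we attach the convex loss
$$
H(Z)=\frac1L\sum_{s=1}^L\exp\Big(\frac{Z_s-Z_w}{2}\Big).\tag{1}
$$
Its gradient at $\Theta^*$ has mean zero and variance bounded independently of $\alpha$. Across a score gap of $\alpha$, its curvature is of order $e^{-\alpha/2}$, against $e^{-\alpha}$ for the logistic loss. Our estimators minimize sums of such losses plus $\lambda\|Z\|_{\rm nuc}$. As in [1], they use $\alpha$ but not the rank.

## 3 Collaborative ranking from $k$-wise comparisons

We keep the sampling model of [1]. Each user has $k$ slots, filled independently and uniformly from $[d_2]$, and ranks them. Users are independent. A row is identifiable only up to a shift, so we assume that $\Theta^*$ lies in
$$
\Omega_\alpha=\Big\{\Theta:\ \textstyle\sum_j\Theta_{ij}=0\ \text{ and }\ |\Theta_{ij}-\Theta_{ij'}|\le\alpha\ \text{ for all }i,j,j'\Big\}.
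$$

Fix sufficiently large universal constants $\alpha_0$ and $C_0$, and let $\lambda=C_0\sqrt{kd/d_2}$. Given disjoint pairs of slots for each user, define the *pilot estimate*
$$
\widetilde\Theta\in\arg\min_{\Theta\in\Omega_\alpha}\ \sum_{\rm pairs}H(\Theta)+\lambda\|\Theta\|_{\rm nuc}.\tag{2}
$$
If $\alpha\le\alpha_0$ or $n<e^{\alpha/2}d$, we use $\lfloor k/2\rfloor$ pairs per user and output $\widehat\Theta=\widetilde\Theta$.

Otherwise, split each user's slots in advance into five groups of size $m=\lfloor k/5\rfloor$, discarding any remainder. Set $K=\lceil e^{\alpha/32}\rceil$ and $z_-=\log(\alpha/64)-\alpha$, and proceed in three steps.

1. *Pilot.* Compute $\widetilde\Theta$ from $\lfloor m/2\rfloor$ pairs per user in group 1. Let $U_i$ consist of the $\lceil d_2/K\rceil$ items with the largest scores in $\widetilde\Theta_i$, and let $\pi=|U_i|/d_2$.

2. *Markers.* Among the slots of group 2 that hold an item of $U_i$, call the $\lceil m\pi/K\rceil$-th from the bottom the *marker* of user $i$. If there are too few such slots, take the first slot of group 2. For each slot of group 3, record $y=1$ if it is ranked above the marker and $y=0$ otherwise.

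3. *Refit.* Divide group 4 into $\lfloor m/2\rfloor$ pairs, and group 5 into $\lfloor m/K\rfloor$ blocks of $K$ slots. With $F(z)=1-\exp(-e^z)$, put
$$
f_0(z)=\int_{-\infty}^z\sqrt{F(u)}\,du,\qquad f_1(z)=\int_z^\infty\frac{1-F(u)}{\sqrt{F(u)}}\,du .
$$
Let $\mathcal C$ be the set of matrices with entries in $[z_-,2\alpha]$ in which every row has range at most $\alpha$. Solve the convex program
$$
\widehat Z\in\arg\min_{Z\in\mathcal C}\ \sum_{s\in\text{group }3}f_{y_s}(Z_s)+\frac1\alpha\sum_{\rm pairs}H(Z)+\sqrt\alpha\sum_{\rm blocks}H(Z)+\lambda\|Z\|_{\rm nuc},\tag{3}
$$
where the sums run over all users. Center the rows of $\widehat Z$ to obtain $\widehat\Theta$.

### 3.1 Performance guarantee

**Theorem 1.** *Let $d_1\ge1$, $d_2\ge2$, $k\ge2$, $\alpha>0$ and $\Theta^*\in\Omega_\alpha$. With probability at least $1-\exp(-d^{1/4})$,*
$$
{\rm MSE}(\widehat\Theta)\le C\,\mathcal E\Big(\frac{e^\alpha}{1+\alpha}\cdot\frac{d_1+d_2}{kd_1}\Big).
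$$

The proof is in Appendix A. For comparison, [1, Theorem 1] gives the same form of bound with $e^{12\alpha}(d_1\log d+d_2\log^2d)/(kd_1)$ as the argument of $\mathcal E$.

**Corollary 3.1 (Exact low-rank matrices).** *If $\Theta^*$ has rank at most $r$, then with the same probability ${\rm MSE}(\widehat\Theta)\le C\kappa\, r(d_1+d_2)/(kd_1)$.*

For bounded $r$, $\alpha$ and $d_2/d_1$, any fixed accuracy is therefore reached with lists whose length does not grow with the number of items.

**Corollary 3.2 (Approximately low-rank matrices).** *Suppose $\sum_j\sigma_j(\Theta^*)^q\le R_q$ for some $q\in(0,1]$, and let $x=\kappa d/n$. With the same probability,*
$$
{\rm MSE}(\widehat\Theta)\lesssim x+R_q(d_1d_2)^{-q/2}x^{1-q/2}.
$$

The single program (2) already attains these bounds with $e^\alpha$ in place of $\kappa$. Steps 2 and 3 gain the last factor $1+\alpha$, for the following reason. Suppose a user has two classes of items, with clock rates $1$ and $e^{-\alpha}$. A disliked item beats a typical liked item with probability about $e^{-\alpha}$. The marker is one of the slowest liked items and rings at a time of order $\alpha$, so it is beaten about $\alpha$ times as often. The blocks cover users who have too few liked items to supply such a marker.

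### 3.2 Information-theoretic lower bound

**Theorem 2.** *Let $d_2\ge2$, $k\ge2$, $\alpha>0$ and $1\le r\le\min\{d_1,d_2\}$. For every estimator there is a $\Theta^*\in\Omega_\alpha$ of rank at most $r$ such that, with probability at least $1/7$,*
$$
{\rm MSE}(\widehat\Theta)\ge c\,\min\Big\{1,\ \alpha^2,\ \frac{r(d_1+d_2)}{kd_1}+\frac{e^\alpha}{(1+\alpha)k}\Big\}.
$$

The proof is in Appendix C. Together with Corollary 3.1, this determines the minimax rate up to constants in two regimes.

- If $\alpha$ is bounded, the rate is $\min\{\alpha^2,rd/n\}$ for all $r,k,d_1,d_2$.
- If $r$ and $d_2/d_1$ are bounded, the rate is $e^\alpha/((1+\alpha)k)$ for all $\alpha\ge1$ and $k\ge\kappa$.

Thus $\kappa$ cannot be replaced in Theorem 1 by any function of $\alpha$ of smaller order. The hard matrices have two well-separated classes of items, so there is no conflict with the simulations on random matrices in [1].

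## 4 Choice modeling from bundled purchases

Each of $n$ independent customers is shown $k_1$ rows and $k_2$ columns, all drawn independently and uniformly. The customer picks an MNL winner from the resulting menu of $k_1k_2$ slots. Let $\Omega'_\alpha$ be the set of matrices whose entries sum to zero and differ from each other by at most $\alpha$. We solve
$$
\widehat\Theta\in\arg\min_{\Theta\in\Omega'_\alpha}\ \sum_{\rm customers}H(\Theta)+C_0\sqrt{\frac{nd}{d_1d_2}}\;\|\Theta\|_{\rm nuc}.\tag{4}
$$

### 4.1 Performance guarantee

**Theorem 3.** *Let $k_1,k_2\ge2$, $n\ge1$ and $\Theta^*\in\Omega'_\alpha$. With probability at least $1-e^{-2d}$, the estimator (4) satisfies ${\rm MSE}(\widehat\Theta)\le C\,\mathcal E(e^\alpha d/n)$. If $\Theta^*$ has rank at most $r$, this is at most $Ce^\alpha rd/n$.*

Corollary 3.2 carries over with $x=e^\alpha d/n$.

**Theorem 4.** *Let $k_1,k_2\ge2$ and $\beta=\frac12\exp\big(-\alpha/(\min\{k_1,k_2\}-1)\big)$. Suppose $2\le r\le\beta\min\{d_1,d_2\}/2$. For every estimator there is a $\Theta^*\in\Omega'_\alpha$ of rank at most $r$ such that, with probability at least $1/7$,*
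$$
{\rm MSE}(\widehat\Theta)\ge c\,\min\{\beta,\ \beta\alpha^2,\ e^\alpha rd/n\}.
$$

The proofs are in Appendices D and E. Once $n$ is large enough for the last term to be the smallest, the two bounds agree in all parameters at once. When $\min\{k_1,k_2\}\ge1+\alpha$, the quantity $\beta$ is of constant order.

## 5 Discussion

Three questions remain.

(a) For rankings, our bounds do not match when $\alpha$ and $r(1+d_2/d_1)$ both grow. The upper bound multiplies the two effects and the lower bound adds them.

(b) We have not shown that the penalized likelihood of [1] attains these rates. Our constants, especially $\alpha_0$, are large, so (2) is the natural choice for moderate $\alpha$.

(c) We assume uniform sampling and a known bound $\alpha$. It would be useful to relax both assumptions.

# Appendix

## A Proof of Theorem 1

We state five lemmas as they are needed, deduce the theorem, and then prove the lemmas. The first is a general bound for nuclear norm penalties.

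**Lemma A.1.** *Let $\mathcal C\subset\mathbb R^{d_1\times d_2}$ be compact and convex, and let $Z^*\in\mathcal C$. Let $\ell_0,\ell_1,\dots,\ell_T$ be random nonnegative differentiable convex functions. For $t\ge1$, let $G_t=\nabla\ell_t(Z^*)$, let $X_t$ be a random matrix, and let $\varphi_t:\mathbb R\to[0,\infty)$ be a random 1-Lipschitz function with $\varphi_t(0)=0$. Assume the triples $(\ell_t,X_t,\varphi_t)$, $t\ge1$, are independent and take finitely many values.*

*Suppose $b,v,\mu>0$ and $\varepsilon\ge0$ satisfy the following for all $\Delta\in\mathcal C-Z^*$ and all entrywise nonnegative $M$, with $t\ge1$ throughout:*

- *(i) $\mathbb EG_t=0$, and $\ell_0(Z^*)\le\varepsilon$;*
- *(ii) $\ell_t(Z^*+\Delta)-\ell_t(Z^*)-\langle G_t,\Delta\rangle\ge\mathbb E[\varphi_t(\langle X_t,\Delta\rangle)\mid\ell_t]$;*
- *(iii) $\sum_t\mathbb E\big[e^{\ell_t(Z^*)/b}\langle|G_t|,M\rangle^2+\langle|X_t|,M\rangle^2\big]\le v\|M\|_{\rm F}^2$;*
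- *(iv) $Q(\Delta):=\sum_t\mathbb E\varphi_t(\langle X_t,\Delta\rangle)\ge\mu\|\Delta\|_{\rm F}^2-\varepsilon$.*

*Let $\lambda\ge160\sqrt{vd}$. With probability at least $1-e^{-2d}$, every minimizer $Z^*+\widehat\Delta$ of $\sum_{t\ge0}\ell_t+\lambda\|\cdot\|_{\rm nuc}$ over $\mathcal C$ satisfies*
$$
\max\{Q(\widehat\Delta),\,\mu\|\widehat\Delta\|_{\rm F}^2\}\le8\Gamma,\qquad \Gamma=\min_{r\ge1}\Big\{9bd+2\varepsilon+2\lambda\,{\rm tail}_r(Z^*)+\frac{2r\lambda^2}{\mu}\Big\}.
$$

The second lemma checks these conditions for the loss (1). Define
$$
\psi(z,\delta)=\frac{\delta^2}4\int_0^1(1-s)\,e^{-|z+s\delta|/2}\,ds .
$$

**Lemma A.2.** *Fix a menu on which $Z^*$ and $Z^*+\Delta$ each have range at most $\alpha$. Draw the winner $w$ with scores $Z^*$, and let $G=\nabla H(Z^*)$.*

*(a) $H(Z^*)\le e^{\alpha/2}$, $\mathbb EG=0$, and $\mathbb E\langle|G|,M\rangle^2\le\frac1L\sum_sM_s^2$ for all $M\ge0$.*

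*(b) $H(Z^*+\Delta)-H(Z^*)-\langle G,\Delta\rangle\ge\frac1L\sum_s\psi(Z^*_w-Z^*_s,\Delta_w-\Delta_s)$.*

*(c) $\psi(z,\cdot)$ is 1-Lipschitz and $\psi(-z,-\delta)=\psi(z,\delta)$. If $|z|,|z+\delta|\le\alpha$, then $\psi\ge e^{-\alpha/2}\delta^2/8$, and for $\alpha\ge1$ also $\psi\gtrsim e^{-|z|/2}\delta^2/\alpha$. If $z\ge1$ and $z+\delta\le0$, then $\psi\ge1/14$.*

**The pilot.** Apply Lemma A.1 to (2), with $Z^*=\Theta^*$ and $\ell_0=0$. For a pair of user $i$ holding items $j,j'$, take $X=e_{ij}-e_{ij'}$ and $\varphi=\frac12\psi(\Theta^*_{ij}-\Theta^*_{ij'},\cdot)$.

The rows of $\Delta$ sum to zero, so $\mathbb E(\Delta_{ij}-\Delta_{ij'})^2=2\|\Delta_i\|^2/d_2$. By Lemma A.2, conditions (i)–(iv) hold with
$$
b=e^{\alpha/2},\qquad v=Ck/d_2,\qquad \mu=ce^{-\alpha/2}k/d_2,\qquad\varepsilon=0.
$$
Write $Q_{\rm pil}$ for this instance of $Q$. With probability at least $1-e^{-2d}$,
$$
{\rm MSE}(\widetilde\Theta)\lesssim\mathcal E(e^\alpha d/n),\qquad Q_{\rm pil}(\widetilde\Theta-\Theta^*)\lesssim ne^{-\alpha/2}\,\mathcal E(e^\alpha d/n).\tag{5}
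$$
This proves the theorem when $\alpha\le\alpha_0$. If $n<e^{\alpha/2}d$, the theorem follows from ${\rm MSE}\le4\alpha^2\lesssim\kappa e^{-\alpha/2}\le\kappa d/n$.

From now on $\alpha>\alpha_0$ and $n\ge e^{\alpha/2}d$, so that $k\ge e^{\alpha/2}$. We freely use numerical inequalities that hold for all large $\alpha$. Put
$$
\mathcal E_*=\mathcal E(\kappa d/n),\qquad\gamma=\sqrt\alpha\,e^{-\alpha/2}=8e^{z_-/2},\qquad\rho=\frac1{8K^2},\qquad z_+=\log\log(4K).
$$

**The markers.** Let $\theta_{ij}=\Theta^*_{ij}-\min_{j'}\Theta^*_{ij'}\in[0,\alpha]$, and generate the rankings by clocks of rates $e^{\theta_{ij}}$. Let $t_i$ be the time at which the marker of user $i$ rings. Set
$$
z_{ij}=\theta_{ij}+\log t_i,\qquad W_i=\{j:z_{ij}\le z_+\}.
$$

- User $i$ is *regular* if $z_-\le\log t_i\le\alpha$ and $|W_i\cap U_i|\ge2\rho d_2$.
- User $i$ is *misled* if at least $d_2/K$ items have $\theta_{ij}>\alpha/2$, and yet more than $\rho d_2$ items of $U_i$ have $\theta_{ij}\le\alpha/4$.

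Let $N_{\rm irr}$ and $N_{\rm mis}$ be the numbers of irregular and misled users.

**Lemma A.3.** *With probability at least $1-e^{-2d}-e^{-2d^{1/4}}$, we have $kN_{\rm irr}\le d_1$ and $kN_{\rm mis}\lesssim n\mathcal E_*/\alpha^2$.*

Condition on the items and clocks of groups 1 and 2, and assume this event. The slots of group 3 are then independent, and a slot of user $i$ holding item $j$ has $y\sim{\rm Bernoulli}(F(z_{ij}))$. Define
$$
\chi(z,\delta)=\int_z^{z+\delta}\big(\sqrt{F(u)}-\sqrt{F(z)}\big)\,du .
$$

**Lemma A.4.** *The functions $f_0,f_1$ are convex, and $\chi(z,\cdot)$ is nonnegative and 1-Lipschitz. Let $z,z+\delta\in[z_-,2\alpha]$.*

*(a) $0\le f_y(z)\lesssim1/\gamma$. If $y\sim{\rm Bernoulli}(F(z))$, then $\mathbb Ef_y'(z)=0$ and $\mathbb Ef_y'(z)^2\le1$.*

*(b) $f_y(z+\delta)-f_y(z)-f_y'(z)\delta\ge\chi(z,\delta)$.*

*(c) If $z\le z_+$, then $\chi(z,\delta)\gtrsim\gamma\delta^2$. If $-3\alpha/4\le z\le z_+$, then $\chi(z,\delta)\gtrsim e^{-3\alpha/8}\delta^2/\alpha$.*

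**The refit.** Let $Z^*_{ij}=z_{ij}$ for regular users and $Z^*_{ij}=\theta_{ij}$ for the others. Then $Z^*\in\mathcal C$. It differs from $\Theta^*$ by row shifts, which form a matrix of rank at most one. Hence ${\rm tail}_{r+1}(Z^*)\le{\rm tail}_r(\Theta^*)$.

We apply Lemma A.1 to (3) with $b=64/\gamma$. Let $\ell_0$ collect the group 3 terms of the irregular users, so that $\ell_0(Z^*)\lesssim d/\gamma$. Every other loss term is one $\ell_t$, with the following choices.

- For a group 3 slot holding item $j$, take $X=e_{ij}$ and $\varphi=\chi(z_{ij},\cdot)$.
- For a pair holding $j,j'$, take $X=e_{ij}-e_{ij'}$ and $\varphi=\psi(\theta_{ij}-\theta_{ij'},\cdot)/(2\alpha)$.
- For a block with winner $w$, draw an auxiliary uniform slot $s$ of the block. Take $X=\alpha\gamma(e_w-e_s)$ and $\varphi(x)=\min\{x^2,4\alpha^4\gamma^2\}/(8\alpha^2\gamma)$, which is $\frac12$-Lipschitz. Since $|\Delta_w-\Delta_s|\le2\alpha$, we have $\varphi(\langle X,\Delta\rangle)=\gamma(\Delta_w-\Delta_s)^2/8$.

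Lemmas A.2 and A.4 give $\mathbb EG_t=0$ and (ii). They also show that single slots and pairs contribute at most $C(k/d_2)\|M\|_{\rm F}^2$ to (iii).

For a block, $\ell_t(Z^*)/b\le\alpha/64$ and $\langle|X|,M\rangle^2\le4\alpha^2\gamma^2\sum_{s'}M_{s'}^2$. The blocks therefore contribute at most
$$
\frac mK\big(\alpha e^{\alpha/64}+4\alpha^2\gamma^2K\big)\frac{\|M\|_{\rm F}^2}{d_2}\lesssim\frac k{d_2}\|M\|_{\rm F}^2 .
$$
So (iii) holds with $v=Ck/d_2$. For (iv), let $Q_i\ge0$ be the part of $Q$ that comes from user $i$.

**Lemma A.5.** *If user $i$ is regular and not misled, then $Q_i(\Delta)\gtrsim\gamma k\|\Delta_i\|^2/d_2$ for all $\Delta\in\mathcal C-Z^*$.*

Every row satisfies $\|\Delta_i\|^2\le9\alpha^2d_2$. Thus (i) and (iv) hold with $\mu=c\gamma k/d_2$ and
$$
\varepsilon\lesssim d/\gamma+\gamma\alpha^2k(N_{\rm irr}+N_{\rm mis})\lesssim d/\gamma+\gamma n\mathcal E_* .
$$
Centering the rows is an orthogonal projection that maps $Z^*$ to $\Theta^*$. Lemma A.1, with rank $r+1$, now gives
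$$
{\rm MSE}(\widehat\Theta)\lesssim\frac{\Gamma}{\gamma n}\lesssim\mathcal E\Big(\frac d{\gamma^2n}\Big)+\mathcal E_*\lesssim\mathcal E_* ,
$$
because $\gamma^{-2}\le2\kappa$. The total failure probability is at most $2e^{-2d}+e^{-2d^{1/4}}\le e^{-d^{1/4}}$. ∎

### A.1 Proof of Lemma A.1

We use two classical inequalities. Below, $\xi_t$ are independent uniform signs.

*Contraction* [18, Theorem 11.6]. If $\Psi$ is convex and nondecreasing, the $h_t$ are 1-Lipschitz with $h_t(0)=0$, and $x$ ranges over a bounded set, then $\mathbb E\Psi(\sup_x\sum_t\xi_th_t(x_t))\le\mathbb E\Psi(\sup_x\sum_t\xi_tx_t)$.

*Grothendieck* [19, Theorem 3.5.1]. For any real matrix $A$ and vectors $u_i,u'_j$ of norm at most one,
$$
\sum_{i,j}A_{ij}\langle u_i,u'_j\rangle\le2\max_{\eta_i,\eta'_j=\pm1}\sum_{i,j}A_{ij}\eta_i\eta'_j.
$$

Put $R=4\Gamma/\lambda$ and $\tau=\sqrt{v/d}$. We first show that, with probability at least $1-e^{-2d}$, every $\Delta\in\mathcal C-Z^*$ with $\|\Delta\|_{\rm nuc}\le R$ satisfies
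$$
\sum_{t\ge1}\big[\ell_t(Z^*+\Delta)-\ell_t(Z^*)\big]\ge Q(\Delta)-80R\tau d-9bd.\tag{6}
$$

**Step 1: covering the nuclear norm ball.** Consider the matrices $M_{ij}=\sqrt{a_ia'_j/(d_1d_2)}$, where $a_i,a'_j$ are positive integers with $\sum a_i\le2d_1$ and $\sum a'_j\le2d_2$. There are at most $\binom{2d_1}{d_1}\binom{2d_2}{d_2}\le4^d$ of them, and each has $\|M\|_{\rm F}^2\le4$. Let
$$
\mathcal K_M=\big\{\Delta:\ \Delta_{ij}=RM_{ij}\langle u_i,u'_j\rangle\ \text{ for some vectors with }\|u_i\|,\|u'_j\|\le1\big\}.
$$
If $\|\Delta\|_{\rm nuc}\le R$, the singular value decomposition gives $\Delta_{ij}=R\langle w_i,w'_j\rangle$ with $\sum\|w_i\|^2\le1$ and $\sum\|w'_j\|^2\le1$. Taking $a_i=\lfloor d_1\|w_i\|^2\rfloor+1$ and $a'_j=\lfloor d_2\|w'_j\|^2\rfloor+1$ shows that $\Delta$ lies in one of the sets $\mathcal K_M$.

**Step 2: light and heavy terms.** Fix $M$. Put $g_t=\langle|G_t|,M\rangle$ and $x_t=\langle|X_t|,M\rangle$. Let $I_t$ be the indicator of $g_t\le\tau$, and $J_t$ the indicator of $\max\{g_t,x_t\}\le\tau$. We use (ii) when $I_t=1$, and $\ell_t\ge0$ otherwise. The left side of (6) is then at least
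$$
\sum_t\langle I_tG_t,\Delta\rangle+\sum_t\mathbb E\big[\varphi_t(\langle J_tX_t,\Delta\rangle)\mid\ell_t\big]-\sum_t(1-I_t)\ell_t(Z^*).\tag{7}
$$
On $\mathcal K_M$ we have $|\langle G_t,\Delta\rangle|\le Rg_t$ and $\varphi_t(\langle X_t,\Delta\rangle)\le Rx_t$. Also $1-I_t\le g_t/\tau$ and $1-J_t\le\max\{g_t,x_t\}/\tau$. By (i) and (iii), the first two sums in (7) have total mean at least
$$
Q(\Delta)-\frac R\tau\sum_t\mathbb E(2g_t^2+x_t^2)\ge Q(\Delta)-8R\tau d.
$$

**Step 3: exponential moments.** Let $(h_t,Y_t)$ be either $({\rm id},I_tG_t)$ for all $t$, or $(\varphi_t,J_tX_t)$ for all $t$. In both cases $\langle|Y_t|,M\rangle\le\tau$ and $\sum_t\mathbb E\langle|Y_t|,M\rangle^2\le4\tau^2d$. Set
$$
S=\sup_{\Delta\in\mathcal K_M}\sum_t\big[\mathbb Eh_t(\langle Y_t,\Delta\rangle)-h_t(\langle Y_t,\Delta\rangle)\big].
$$
Let $M'$ range over the at most $2^d$ matrices $(\eta_i\eta'_jM_{ij})$. Symmetrization and contraction, followed by Grothendieck's inequality, give
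$$
\mathbb Ee^{S/(4R\tau)}\le\mathbb E\exp\Big(\frac1{2R\tau}\sup_{\Delta\in\mathcal K_M}\sum_t\xi_t\langle Y_t,\Delta\rangle\Big)\le\sum_{M'}\prod_t\mathbb E\cosh\frac{\langle Y_t,M'\rangle}\tau\le2^de^{4d}.
$$
The last step uses $\cosh x\le1+x^2$ for $|x|\le1$. By Jensen's inequality, the bound persists when each $h_t(\langle Y_t,\Delta\rangle)$ is replaced by its conditional mean given $\ell_t$.

For the third sum in (7), condition (iii) gives
$$
\mathbb E\exp\Big(\frac1b\sum_t(1-I_t)\ell_t(Z^*)\Big)\le\prod_t\Big(1+\frac{\mathbb E[e^{\ell_t(Z^*)/b}g_t^2]}{\tau^2}\Big)\le e^{4d}.
$$
Apply Markov's inequality at level $9d$ to these three exponents, and take a union bound over $M$. Outside an event of probability $3(8e^{-5})^d\le e^{-2d}$, both suprema are at most $36R\tau d$ and the third sum is at most $9bd$. This proves (6).

**Step 4: localization.** Let $r$ attain the minimum in $\Gamma$. Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is obtained by projecting $\Delta$ off the top $r$ left and right singular spaces of $Z^*$. Then $\Delta'$ has rank at most $2r$ and $\|\Delta'\|_{\rm F}\le\|\Delta\|_{\rm F}$. The nuclear norm is additive on matrices with orthogonal row spaces and orthogonal column spaces [17, Lemma 2.3]. Hence
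$$
\begin{aligned}
\|Z^*+\Delta\|_{\rm nuc}-\|Z^*\|_{\rm nuc}&\ge\|\Delta''\|_{\rm nuc}-\|\Delta'\|_{\rm nuc}-2\,{\rm tail}_r(Z^*)\\
&\ge\|\Delta\|_{\rm nuc}-2\sqrt{2r}\,\|\Delta\|_{\rm F}-2\,{\rm tail}_r(Z^*).
\end{aligned}\tag{8}
$$
Suppose $\Delta\in\mathcal C-Z^*$ has $\|\Delta\|_{\rm nuc}\le R$, and the objective at $Z^*+\Delta$ is no larger than at $Z^*$. Since $80\tau d\le\lambda/2$, (6) and (i) give
$$
Q(\Delta)\le\lambda R/2+9bd+\varepsilon+\lambda\big(\|Z^*\|_{\rm nuc}-\|Z^*+\Delta\|_{\rm nuc}\big).\tag{9}
$$
If $\|\widehat\Delta\|_{\rm nuc}\ge R$, convexity lets us apply (9) to $\Delta=R\widehat\Delta/\|\widehat\Delta\|_{\rm nuc}$. With (8) and (iv), this yields
$$
2\Gamma=\lambda R/2\le9bd+2\varepsilon+2\lambda\,{\rm tail}_r(Z^*)+2\sqrt{2r}\,\lambda\|\Delta\|_{\rm F}-\mu\|\Delta\|_{\rm F}^2\le\Gamma,
$$
a contradiction. So (9) applies to $\widehat\Delta$ itself, and $Q(\widehat\Delta)\le3\lambda R/2+\Gamma=7\Gamma$. Condition (iv) then gives $\mu\|\widehat\Delta\|_{\rm F}^2\le8\Gamma$. ∎

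### A.2 Proof of Lemma A.2

(a) The bound on $H(Z^*)$ is immediate. We have $G=\frac1{2L}\sum_s\sqrt{P_s/P_w}\,(e_s-e_w)$. Thus $\mathbb EG=\frac1{2L}\sum_{s,w}\sqrt{P_sP_w}\,(e_s-e_w)=0$. By Cauchy–Schwarz and $\sum_sP_s=1$,
$$
\mathbb E\langle|G|,M\rangle^2\le\frac1{4L^2}\sum_w\Big(\sum_s\sqrt{P_s}\,(M_s+M_w)\Big)^2\le\frac1{4L^2}\sum_{s,w}(M_s+M_w)^2\le\frac1L\sum_sM_s^2 .
$$

(b) Apply Taylor's formula to $u\mapsto e^{-u/2}$, whose second derivative is at least $e^{-|u|/2}/4$.

(c) We have $\partial_\delta\psi=\frac14\int_z^{z+\delta}e^{-|u|/2}du\in[-1,1]$. The symmetry and the first lower bound follow from the definition. For the second, keep only $s\le1/(2\alpha)$ in the integral, where $|s\delta|\le1$. Finally, if $z\ge1$ and $z+\delta\le0$, then
$$
\psi=\frac14\int_{z+\delta}^z(u-z-\delta)e^{-|u|/2}du\ge\frac14\int_0^1ue^{-1/2}du\ge\frac1{14}.\qquad∎
$$

### A.3 Proof of Lemma A.3

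**Misled users.** A misled user has at least $|U_i|$ items with $\theta_{ij}>\alpha/2$. More than $\rho d_2$ places in $U_i$ are taken by items $j'$ with $\theta_{ij'}\le\alpha/4$. So more than $\rho d_2$ items $j$ with $\theta_{ij}>\alpha/2$ lie outside $U_i$.

For each such pair, $\Theta^*_{ij}-\Theta^*_{ij'}\ge1$ while $\widetilde\Theta_{ij}-\widetilde\Theta_{ij'}\le0$. By Lemma A.2(c), the user contributes at least $ck\rho^2$ to $Q_{\rm pil}(\widetilde\Theta-\Theta^*)$. On the event (5),
$$
kN_{\rm mis}\lesssim K^4e^{-\alpha/2}(1+\alpha)\,n\mathcal E_*\lesssim n\mathcal E_*/\alpha^2.
$$

**Irregular users.** Condition on group 1 and fix $i$. The number $N(t)$ of group 2 slots that hold an item of $U_i$ and ring after time $t$ is binomial, with $m$ trials and success probability
$$
S(t)=\frac1{d_2}\sum_{j\in U_i}\exp(-te^{\theta_{ij}}).
$$
This function decreases continuously from $\pi$ to $0$. Choose $t^-<t^+$ with $S(t^-)=4\pi/K$ and $S(t^+)=\pi/(2K)$. Let $u=m\pi/K\ge m/K^2\gtrsim k^{7/8}$. Chernoff's bounds give
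$$
\mathbb P\{N(t^-)<2u\}\le e^{-u/2},\qquad\mathbb P\{N(t^+)\ge u\}\le e^{-u/6}.
$$
Since $u\le\lceil u\rceil\le2u$, outside these events $t^-\le t_i\le t^+$.

We check that the user is then regular. From $\pi\exp(-te^\alpha)\le S(t)\le\pi e^{-t}$ we get
$$
t_ie^\alpha\ge\log(K/4)\ge\alpha/64,\qquad t_i\le\log(2K)\le e^\alpha.
$$
An item outside $W_i$ survives to time $t_i$ with probability at most $1/(4K)$. Therefore
$$
\frac\pi{2K}\le S(t_i)\le\frac{|W_i\cap U_i|}{d_2}+\frac\pi{4K},
$$
and $|W_i\cap U_i|/d_2\ge\pi/(4K)\ge2\rho$.

So users are irregular independently, each with probability at most $p_0=2e^{-u/6}\le e^{-2\sqrt k}/(ek)$. With $h=\lfloor d_1/k\rfloor+1$,
$$
\mathbb P\{N_{\rm irr}\ge h\}\le(ed_1p_0/h)^h\le e^{-2h\sqrt k}\le e^{-2d^{1/4}}.
$$
The last step uses $h\sqrt k\ge\sqrt{\max\{k,d_1\}}\ge n^{1/4}\ge d^{1/4}$. ∎

### A.4 Proof of Lemma A.4

We have $f_y'=\sqrt F-y/\sqrt F=(F-y)/\sqrt F$, which gives the two moment claims in (a). Since $-y/\sqrt F$ is nondecreasing and $F(u)\le e^u$,
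$$
f_y''(u)\ge g(u):=(\sqrt F)'(u)\ge\tfrac12e^{u/2}\exp(-e^u).
$$
This gives convexity and (b). The function $\chi(z,\cdot)$ is nonnegative and 1-Lipschitz because $\sqrt F$ is increasing with values in $[0,1]$.

As $F(u)$ is within constant factors of $\min\{1,e^u\}$, we have $f_0(z)\le2+2\alpha$ and $f_1(z)\lesssim1+e^{-z_-/2}$. Both are $O(1/\gamma)$, which completes (a).

For (c), write $\chi(z,\delta)=\delta^2\int_0^1(1-s)g(z+s\delta)\,ds$ and note that $|\delta|\le3\alpha$. Put $u=z+s\delta$.

Suppose $-3\alpha/4\le z\le z_+$, and keep only $s\le1/(6\alpha)$. Then $|u-z|\le1/2$ and $e^u\le2\log(4K)$. If $u\le0$, then $g(u)\gtrsim e^{z/2}$. If $u>0$, then $g(u)\gtrsim K^{-2}$. In both cases $g(u)\gtrsim e^{-3\alpha/8}$, so $\chi\gtrsim e^{-3\alpha/8}\delta^2/\alpha\gtrsim\gamma\delta^2$.

Suppose instead $z<-3\alpha/4$, and keep only $s\le1/4$. Then $u\in[z_-,0]$, so $g(u)\gtrsim e^{z_-/2}\gtrsim\gamma$. ∎

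### A.5 Proof of Lemma A.5

Drop the index $i$ and write $\delta_j=\Delta_{ij}$. Let $j,j'$ be independent and uniform on $[d_2]$, and put $D=Q_i(\Delta)/(\gamma k)$. We must show that $\mathbb E\delta_j^2\lesssim D$.

Note that $\alpha^2e^{3\alpha/8}\gamma\lesssim\rho$. Lemma A.4(c) for the single slots and Lemma A.2(c) for the pairs therefore give
$$
\mathbb E[\delta_j^2;\ j\in W]\lesssim D,\tag{10}
$$
$$
\mathbb E[\delta_j^2;\ j\in W,\ z_j\ge-3\alpha/4]\lesssim\rho D,\tag{11}
$$
$$
\mathbb E[(\delta_j-\delta_{j'})^2;\ |\theta_j-\theta_{j'}|\le3\alpha/4]\lesssim\rho D.\tag{12}
$$
Suppose $A\subset W$ has at least $\rho d_2$ items, all with $z_j\ge-3\alpha/4$. Suppose also that every score in a set $V$ is within $3\alpha/4$ of every score in $A$. Averaging $\delta_j^2\le2(\delta_j-\delta_{j'})^2+2\delta_{j'}^2$ over $j'\in A$, and using (11) and (12), we obtain
$$
\mathbb E[\delta_j^2;\ j\in V]\lesssim D.\tag{13}
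$$

**Case 1: at least $d_2/K$ items have $\theta_j>\alpha/2$.** Let $A=\{j\in W\cap U:\theta_j>\alpha/4\}$. The user is regular and not misled, so $|A|\ge\rho d_2$. On $A$ we have $z_j\ge\alpha/4+z_-\ge-3\alpha/4$. Scores outside $W$ exceed those in $A$, and all of these lie in $(\alpha/4,\alpha]$. Thus (13) applies with $V=[d_2]\setminus W$. Adding (10) proves the claim.

**Case 2: the set $B=\{j:\theta_j\le\alpha/2\}$ has more than $(1-1/K)d_2$ items.** We first show that
$$
\mathbb E[\delta_j^2;\ j\in B]\lesssim D.\tag{14}
$$
If $B\subset W$, this follows from (10). Otherwise some $j\in B$ has $z_j>z_+\ge0$. Then $W\subset B$ and $\log t_i\ge-\alpha/2$, so (13) applies with $A=W$ and $V=B$.

Next we use the blocks. Consider the $K$ disjoint events in which one given slot of a block holds an item with score above $3\alpha/4$, and all other slots hold items of $B$. Given such items, that slot wins with probability at least $1/(1+Ke^{-\alpha/4})\ge1/2$. Hence, for the winner $w$ and the auxiliary slot $s$,
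$$
\mathbb E(\Delta_w-\Delta_s)^2\ge K\cdot\frac12\cdot\frac{K-1}K\Big(1-\frac1K\Big)^{K-2}\,\mathbb E[(\delta_j-\delta_{j'})^2;\ \theta_j>3\alpha/4,\ j'\in B].
$$
The blocks contribute $\lfloor m/K\rfloor\frac\gamma8\mathbb E(\Delta_w-\Delta_s)^2$ to $Q_i$, so the last expectation is $O(D)$. Pairs with $\theta_j\le3\alpha/4$ and $j'\in B$ are covered by (12). Together with (14), this gives
$$
\tfrac12\mathbb E\delta_j^2\le\mathbb E[\delta_j^2;\ j'\in B]\le2\,\mathbb E[(\delta_j-\delta_{j'})^2;\ j'\in B]+2\,\mathbb E[\delta_{j'}^2;\ j'\in B]\lesssim D.\qquad∎
$$

## B Proof of Corollary 3.2

We threshold the singular values as in [1]. Let $\tau=\sqrt{xd_1d_2}$, and let $r$ be the number of singular values above $\tau$, or $1$ if there are none. Then $r\le1+R_q\tau^{-q}$ and ${\rm tail}_r(\Theta^*)\le R_q\tau^{1-q}$. Hence $\mathcal E(x)\le x+2R_q\tau^{2-q}/(d_1d_2)$, and Theorem 1 applies. ∎

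## C Proof of the lower bound in Theorem 2

Let $\{\Theta^\omega:\omega\in\{\pm1\}^N\}$ satisfy $\|\Theta^\omega-\Theta^{\omega'}\|_{\rm F}^2=a\,{\rm Ham}(\omega,\omega')$, where Ham is the Hamming distance. Suppose that for any two neighboring vertices, the laws of the data have Kullback–Leibler (KL) divergence at most $1/2$ in one direction. By Pinsker's inequality their total variation distance is at most $1/2$. Assouad's lemma [20, Theorem 2.12] then states that every estimate $\widehat\omega$ has $\mathbb E_\omega{\rm Ham}(\widehat\omega,\omega)\ge N/4$ for some $\omega$.

Since ${\rm Ham}\le N$, it follows that ${\rm Ham}\ge N/8$ with probability at least $1/7$. Take $\widehat\omega$ to index the matrix nearest to $\widehat\Theta$. The triangle inequality gives
$$
\max_\omega\ \mathbb P_\omega\Big\{{\rm MSE}(\widehat\Theta)\ge\frac{aN}{32\,d_1d_2}\Big\}\ge\frac17.\tag{15}
$$
We use two families, one for each term of the bound.

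**The term $rd/n$.** Let $q=\lfloor d_2/2\rfloor$ and $r'=\min\{r,q\}$. We define cells in a $d_1\times q$ matrix $A$. If $d_1\ge q$, choose $r'$ disjoint groups of $\lfloor q/r'\rfloor$ columns, and let a cell be one row of one group. Otherwise, exchange the roles of rows and columns. There are $N=r'\max\{d_1,q\}\gtrsim rd$ cells of equal size, and they cover at least half of $A$.

Put the value $\delta\omega_l$ on cell $l$ and zero elsewhere, with $\delta\le\min\{1,\alpha\}/2$. Let $\Theta^\omega=[A,-A]$, with a zero column appended if $d_2$ is odd. Then $\Theta^\omega\in\Omega_\alpha$, its rank is at most $r$, and $aN\gtrsim\delta^2d_1d_2$.

Revealing the clocks can only increase the KL divergence. Two exponential laws whose log-rates differ by $x$, with $|x|\le1$, have divergence $e^x-1-x\le x^2$. Flipping one sign affects at most $n/N$ slots on average, so neighbors have divergence at most $4\delta^2n/N$. With $\delta^2=c\min\{1,\alpha^2,N/n\}$, (15) gives the lower bound $c\min\{1,\alpha^2,rd/n\}$.

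**The term $\kappa/k$.** If $\alpha<1$, then $\kappa/k\lesssim rd/n$, so assume $\alpha\ge1$. Fix a set $U$ of $\lfloor d_2/2\rfloor$ liked items. For $\delta\le1$, let
$$
\Theta^\omega_{ij}=g_i\big(\mathbb I(j\in U)-|U|/d_2\big),
$$
where $g_i\in\{\alpha,\alpha-\delta\}$ according to $\omega_i$. These matrices lie in $\Omega_\alpha$ and have rank at most one. Here $N=d_1$ and $aN\gtrsim\delta^2d_1d_2$.

We bound the divergence between $g_i=\alpha$ and $g_i=\alpha-\delta$ by the chain rule over the stages of the ranking. Given the class of the next item, its identity has the same law under both parameters. Stages with only one class remaining contribute nothing.

At a stage with $h\ge1$ liked slots remaining, the probability $p$ of picking a disliked slot under $g_i=\alpha$ is at most $\min\{1,ke^{-\alpha}/h\}$. The alternative shifts its log-odds by $\delta$. The Bernoulli variance changes by a factor of at most $e$ along this shift, so the stage contributes at most $2\delta^2p(1-p)$.

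For fixed $h$, the expected sum of $1-p$ over these stages is the expected number of liked picks made while exactly $h$ liked slots remain. That number is at most one. The total divergence is therefore at most
$$
2\delta^2\sum_{h=1}^k\min\Big\{1,\frac{ke^{-\alpha}}h\Big\}\le2\delta^2\int_0^k\min\Big\{1,\frac{ke^{-\alpha}}x\Big\}dx=\frac{2\delta^2k}\kappa .
$$
With $\delta^2=\min\{1,\kappa/(4k)\}$, (15) gives the lower bound $c\min\{1,\kappa/k\}$. The larger of the two bounds proves the theorem. ∎

## D Proof of Theorem 3

Apply Lemma A.1 with $Z^*=\Theta^*$, $\ell_0=0$, and one loss $H$ per customer, so that $L=k_1k_2$. A mean squared deviation is smallest about the mean. Hence Lemma A.2 gives
$$
H(\Theta^*+\Delta)-H(\Theta^*)-\langle G,\Delta\rangle\ge\frac{e^{-\alpha/2}}{8L}\sum_s(\Delta_w-\Delta_s)^2\ge\frac{e^{-\alpha/2}}{16L^2}\sum_{s,s'}(\Delta_s-\Delta_{s'})^2 .
$$
Draw independent uniform auxiliary slots $s,s'$. Take $X=e_s-e_{s'}$ and $\varphi(x)=e^{-\alpha/2}\min\{x^2,4\alpha^2\}/16$. The Lipschitz constant of $\varphi$ is $\alpha e^{-\alpha/2}/4\le1$, and (ii) holds.

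Each slot points to a uniform entry. By Lemma A.2(a), (i) and (iii) hold with $b=e^{\alpha/2}$ and $v=Cn/(d_1d_2)$.

With probability $(1-1/k_1)(1-1/k_2)\ge1/4$, the slots $s,s'$ differ in both coordinates of the menu. They then point to independent uniform entries. Since the entries of $\Delta$ sum to zero, (iv) holds with $\mu=ne^{-\alpha/2}/(32d_1d_2)$ and $\varepsilon=0$. Lemma A.1 gives ${\rm MSE}(\widehat\Theta)\lesssim e^{\alpha/2}\Gamma/n\lesssim\mathcal E(e^\alpha d/n)$. ∎

## E Proof of the lower bound in Theorem 4

By symmetry, assume $d_1\ge d_2$. Choose $r-1$ pairs of column groups, all disjoint and of size $\lfloor\beta d_2/(2r-2)\rfloor$. Call these columns *low*. They form a fraction between $\beta/2$ and $\beta$ of all columns.

Let $\delta\le\min\{1,\alpha\}/2$. In row $i$, give the two groups of pair $l$ the values $-\alpha+\delta+\delta\omega_{il}$ and $-\alpha+\delta-\delta\omega_{il}$. Set all other entries to zero. Then subtract the overall mean, which does not depend on $\omega$.

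The resulting matrix lies in $\Omega'_\alpha$. It is a fixed matrix of rank one plus a perturbation of rank at most $r-1$. In the notation of (15), $N=(r-1)d_1\gtrsim rd$ and $aN\gtrsim\beta\delta^2d_1d_2$.

If the scores of a menu change by $x_s$, with $|x_s|\le1$, the divergence between the two laws of the winner is
$$
\log\sum_sP_se^{x_s}-\sum_sP_sx_s\le\sum_sP_s(e^{x_s}-1-x_s)\le\sum_sP_sx_s^2 .
$$
Condition on slot $s$ pointing to a given entry in a low column. Let $Y$ be the number of the other $k_2-1$ displayed columns that are not low. It is binomial with success probability at least $1/2$, so $\mathbb E[1/(Y+1)]\le2/k_2$.

- If $Y\ge1$, then $P_s\le e^{1-\alpha}/(k_1Y)\le2e^{1-\alpha}/(k_1(Y+1))$.
- If $Y=0$, then $P_s\le e/(k_1k_2)$. This has probability at most $\beta^{k_2-1}\le e^{-\alpha}$.

The conditional mean of $P_s$ is therefore at most $Ce^{-\alpha}/(k_1k_2)$.

Flipping one sign changes at most a fraction $\beta/N$ of the entries, each by $2\delta$. Summing over slots and customers, neighbors have divergence at most $Cn\delta^2e^{-\alpha}\beta/N$. Taking $\delta^2=c\min\{1,\alpha^2,e^\alpha N/(\beta n)\}$ in (15) proves the theorem. ∎
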